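# How Much Transport Can Be Certified? A Phase Diagram for Partial Identification with High-Dimensional Outcomes and Many Confounder Strata

Claude

*Autonomous unpublished manuscript*

## Abstract

Optimal transport gives the sharp lower bound on the dispersion of individual treatment effects, but in high dimension this bound cannot be estimated. One settles for a lower certificate, such as the signal-plus-sliced-residual certificate of Wang, Zhang and Gao (2026). We determine the largest value that any certificate can guarantee in a spiked transport model with diffuse residual, when the certificate must remain valid for all distributions. Let the outcomes have dimension $d$, with $d^\zeta$ confounder strata and $d^\beta$ units per arm in each stratum, where $\beta<1$. If $2\beta+\zeta<1$, only the length of the residual can be used, and slicing is optimal for Gaussian residuals. If $2\beta+\zeta>1$, then away from critical exponents the certifiable residual energy is exactly the value of a moment problem. That problem involves traces of products of at most $\lfloor(2+\zeta)/(1-\beta)\rfloor$ residual covariance matrices. For Gaussian residuals these values increase to the sharp bound.

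## 1 Introduction

The mean squared individual treatment effect $\mathbb E|Y(1)-Y(0)|^2$ depends on a coupling that is never observed. Its sharp lower bound is a squared Wasserstein distance, averaged over covariates. With high-dimensional outcomes, estimating this distance takes exponentially many samples. The practical object is therefore a *certificate*: a statistic that lies below the sharp bound whatever the outcome laws are.

Wang, Zhang and Gao (2026) propose the conditioned subspace–slicing (CSS) certificate. It solves the transport problem on a low-dimensional signal subspace and adds a scaled sliced distance on the residual. They show that it is nearly tight when the residual transport is nearly isotropic. This leaves a basic question. *Is the anisotropic energy lost because slicing is a crude tool, or because no valid procedure can recover it?*

Each explanation is correct in its own range of sample sizes. Suppose there are $K$ strata with $m$ units per arm in each.

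When $Km^2$ is much smaller than $d$, the loss is unavoidable. For example, the two arms may be Gaussians on orthogonal subspaces of dimension $d/2$, so that every inner product between arms is exactly zero. Even then, no valid procedure can guarantee a positive bound when the subspaces are unknown.

When $Km^2$ is much larger than $d$, validity for all distributions costs nothing further. The certifiable energy rises in steps, and the $k$-th step becomes available when $Kd^2$ exceeds $(d/m)^k$.

Our contributions are as follows.

- We give an exact formula for the largest certifiable value at every non-critical polynomial scaling of $K$ and $m<d$.
- Below $Km^2\approx d$, we show instance by instance that the optimal certificate uses only the signal and the residual radius.
- Above this threshold, we construct an optimal certificate from cycle counts in the Gram matrix. Three checks on the data replace all distributional assumptions.

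**Organization.** Section 2 defines honest certificates and the moment problem. Section 3 states the results and the algorithm. Section 4 works out two examples. Appendix A contains the proofs.

### 1.1 Literature Review and Positioning

**Transport bounds in causal inference.** Ji, Lei and Spector (2023) obtain valid covariate-assisted bounds from arbitrary fitted dual potentials. Their tightness depends on the quality of the fit. Lin, Gao, Blanchet and Glynn (2026) estimate conditional transport bounds for smooth densities. Zeng et al. (2024) study average treatment effects with many discrete strata.

**High-dimensional transport.** Niles-Weed and Rigollet (2022) introduce the spiked transport model. Wang, Zhang and Gao (2026) extend it to let the residual laws differ, and their error bound needs more than $d$ units per stratum. Khoo and Tang (2025) give convex relaxations of transport. Chen, Li, Tian and Zhu (2026) study estimation of the Gaussian transport cost, known as the Fréchet distance. We instead optimize over all procedures that are valid for all distributions, and identify the limiting value.

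**Spectral moments from few samples.** Cycle statistics and the threshold $d^{1-2/k}$ for the $k$-th spectral moment are due to Li, Nguyen and Woodruff (2014) and Kong and Valiant (2017). Their guarantees concern Gaussian vectors or linear images of independent coordinates. For arbitrary laws, rare large inner products can make cycle statistics misleading, and controlling this is our main technical task. Moment problems for traces of words are studied by Burgdorf and Klep (2012).

**Impossibility arguments.** One-sided inference without assumptions goes back to Donoho (1988). Replacing a law by a random population of more than $m^2$ points is a known device (Barber, 2020; Lee and Barber, 2021). We add a modification of the population Gram matrix that makes the two arms cheap to couple. Our second impossibility proof combines moment matching (Lepski, Nemirovski and Spokoiny, 1999), Lindeberg replacement, and the second-moment calculation for spiked covariances (Cai, Ma and Wu, 2015).

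## 2 Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_q$ for the Schatten $q$-norm. The orthogonal projection onto $V$ is $P_V$, and $\mu^V$ is the image of $\mu$ under $P_V$.

**Design and target.** Fix $0<\beta<1$ and $\zeta\ge0$, and let $d\to\infty$. There are $K=\lceil d^\zeta\rceil$ strata. A *population* is a family of laws $\mu_{a|z}$ on $\mathbb R^d$ with finite second moments, for $a\in\{0,1\}$ and $1\le z\le K$. We observe $m=\lceil d^\beta\rceil$ independent draws from each law. The target is

$$\Psi=\frac1K\sum_z W_2^2(\mu_{0|z},\mu_{1|z}).$$

A possibly randomized statistic $\widehat L$ is an *honest certificate at level* $\alpha\in[0,1)$ if

$$\limsup_{d\to\infty}\ \sup_{\text{all populations}}\mathbb P(\widehat L>\Psi)\le\alpha .$$

We use the decomposition behind CSS (Wang, Zhang and Gao, 2026). For every subspace $V$,

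$$W_2^2(\mu,\nu)\ge W_2^2(\mu^V,\nu^V)+W_2^2(\mu^{V^\perp},\nu^{V^\perp}),\tag{1}$$

with equality if both laws are products over $V\oplus V^\perp$.

**Covariance pairs.** A *pair* $A=(A_0,A_1)$ consists of two real positive semidefinite $p\times p$ matrices, with $p$ arbitrary. For a word $w\in\{0,1\}^q$ of length $|w|=q$, put

$$\tau_w(A)=\frac1p\operatorname{tr}(A_{w_1}\cdots A_{w_q}),\qquad b(A)=\frac1p\Big(\operatorname{tr}A_0+\operatorname{tr}A_1-2\|A_0^{1/2}A_1^{1/2}\|_1\Big).$$

If laws $\nu_0,\nu_1$ on $\mathbb R^d$ have second-moment matrices $A_0/d$ and $A_1/d$, then

$$W_2^2(\nu_0,\nu_1)\ge b(A),\tag{2}$$

with equality for centered Gaussians (Gelbrich, 1990). For uncentered laws, apply the centered statement after multiplying a coupling by an independent random sign.

**The moment problem.** A *profile* $\tau=(\tau_w)$ is a pointwise limit of the moments of pairs with uniformly bounded operator norms. We require $\tau_0,\tau_1>0$. For any array $t=(t_w)$, define

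$$V_k^\varepsilon(t)=\inf\big\{b(A):\ |\tau_w(A)-t_w|<\varepsilon\text{ for }1\le|w|\le k\big\},\qquad V_k(t)=\lim_{\varepsilon\downarrow0}V_k^\varepsilon(t).$$

Thus $V_k$ is the least Gaussian transport cost compatible with the moments of length at most $k$.

**Proposition 2.1 (Properties of the steps).** Let $\tau$ be a profile.

1. $V_1(\tau)=(\sqrt{\tau_0}-\sqrt{\tau_1})^2$.
2. Along any pairs whose moments converge to $\tau$, the cost $b$ converges to a number $b(\tau)$. Moreover, $V_k(\tau)\uparrow b(\tau)$.
3. If $b(\tau)>V_1(\tau)$, then $V_3(\tau)>V_1(\tau)$.

## 3 Theoretical Analysis: The Certifiable Transport Energy

Validity is required for every population. Tightness is measured in a version of the extended spiked transport model of Wang, Zhang and Gao, scaled so that signal and residual both have energy of order one.

### 3.1 The Phase Diagram

**Assumption 3.1 (Spiked model with diffuse residual).** Fix an integer $r\ge0$ and a profile $\tau$. Fix compactly supported laws $\lambda_0,\lambda_1$ on $\mathbb R^r$ whose average has a nonsingular second-moment matrix. A sequence of populations is *admissible* if each $\mu_{a|z}$ is the law of an independent sum $s+\xi$ such that:

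1. $s$ has law $\lambda_a$, carried onto a subspace $U_z$ by a linear isometry common to both arms.
2. $\xi\in U_z^\perp$, and $\mathbb Ee^{\langle u,\xi\rangle}\le\exp(|u|^2\log d/(2d))$ for all $u$.
3. With $\Sigma_{a|z}=d\,\mathbb E\xi\xi^\top$, the moments of $(\bigoplus_z\Sigma_{0|z},\bigoplus_z\Sigma_{1|z})$ converge to $\tau$.

The residual covariances need not be isotropic, commute, or agree across strata.

**Theorem 3.2 (Largest certifiable value).** Assume $2\beta+\zeta\ne1$. If $2\beta+\zeta>1$, assume also that $(2+\zeta)/(1-\beta)$ is not an integer. Put

$$k=\begin{cases}1,&2\beta+\zeta<1,\\[2pt] \big\lfloor\frac{2+\zeta}{1-\beta}\big\rfloor,&2\beta+\zeta>1,\end{cases}\qquad\qquad \mathsf C_k=W_2^2(\lambda_0,\lambda_1)+V_k(\tau).$$

**(a)** There is a certificate, depending only on $(r,\beta,\zeta)$ and honest at level $0$, such that $\mathbb P(\widehat L\ge\mathsf C_k-\eta)\to1$ for all $\eta>0$ along every admissible sequence.

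**(b)** For every certificate honest at level $\alpha$, there is an admissible sequence with Gaussian residuals along which $\limsup\mathbb P(\widehat L>\mathsf C_k+\eta)\le\alpha$ for all $\eta>0$.

In the second regime $k\ge3$. By Proposition 2.1, the value always jumps across $2\beta+\zeta=1$, unless the first step already equals $b(\tau)$. With one stratum it jumps from $\mathsf C_1$ to $\mathsf C_4$ at $m=\sqrt d$. The later thresholds are $d^{3/5},d^{2/3},d^{5/7},\dots$.

The theorem follows from the next three results.

### 3.2 Below the Threshold: Signal and Radius

For an admissible population, let $\Psi_{\rm rad}$ be the average over strata of the squared Wasserstein distance between the two laws of $(s,|\xi|)$.

**Theorem 3.3 (Only the radius can be used).** Let $2\beta+\zeta<1$.

**(a)** There is a certificate, honest at level $0$, with $\widehat L-\Psi_{\rm rad}\to0$ in probability along every admissible sequence.

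**(b)** Take any admissible sequence for which, for some $c>0$, $\mathbb P(|\xi|<c)$ is uniformly smaller than every power of $1/d$. For every certificate honest at level $\alpha$, the residuals can be rotated within each $U_z^\perp$ so that $\limsup\mathbb P(\widehat L>\Psi_{\rm rad}+\eta)\le\alpha$ for all $\eta>0$. The same rotation is used for both arms.

This places CSS in the diagram. Suppose the residuals are Gaussian, with the same covariance pair in each stratum up to rotation. For a uniform direction $\theta\in U_z^\perp$, we have $\theta^\top\Sigma_{a|z}\theta\to\tau_a$ in $L^2$. The scaled sliced term therefore tends to $(\sqrt{\tau_0}-\sqrt{\tau_1})^2$. So the population value of CSS at the signal subspace is optimal below the threshold, however anisotropic the residual is.

### 3.3 Above the Threshold: Checked Cycle Counts

Set

$$\ell=\lceil e^{\sqrt{\log d}}\rceil,\qquad R=\log d,\qquad h=\ell\sqrt d,\qquad \varepsilon=\frac1{\log d},\qquad N=\Big\lfloor\frac m{3k(\ell+1)}\Big\rfloor .$$

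The factor $\ell$ exceeds every power of $\log d$ but is $d^{o(1)}$. Let $\operatorname{clip}$ be the metric projection onto the centered ball of radius $R$.

**Algorithm 1 (Checked cycle certificate).** Split each arm of each stratum into three parts of size $\lfloor m/3\rfloor$.

1. **Subspace.** In each stratum, let $\widehat U$ be the top $r$-dimensional eigenspace of the pooled empirical second-moment matrix of the first part.

2. **Signal term.** On the second part, compute $W_2^2$ between the two empirical laws of $\operatorname{clip}(P_{\widehat U}Y)$. Let $\widehat S$ be its average over strata.

3. **Signal removal.** From the third part of each stratum, build $k$ groups of $N$ points $x=(a,X)$ as follows.
   - Choose $a$ by a fair coin and take a fresh $Y$ from arm $a$. Take fresh $Y_1,\dots,Y_\ell$ from arms chosen by further fair coins.
   - Let $\gamma$ be the least-norm solution of $\sum_i\gamma_iP_{\widehat U}Y_i=P_{\widehat U}Y$, and put $e=P_{\widehat U^\perp}\sum_i\gamma_iY_i$. Use $e=0$ if there is no solution or if $|e|>\ell^{-1/4}$.
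   - Set $X=\operatorname{clip}(P_{\widehat U^\perp}Y-e)$.

4. **Cycle counts.** Within a stratum, put $G(x,x')=2d\langle X,X'\rangle$ and $T=G\,\mathbf 1\{|G|\le h\}$. For $2\le q=|w|\le k$, let
$$Z_w=\sum_z N^{-q}\sum_{x_1,\dots,x_q}\ \prod_{i=1}^q\mathbf 1\{a_i=w_i\}\,T(x_i,x_{i+1}),$$
where $x_i$ ranges over group $i$ of stratum $z$ and $x_{q+1}=x_1$. For $q=1$, use the same formula with $G$ in place of $T$. Put $\widehat\tau_w=Z_w/(Kd)$.

5. **Checks.**
   - (C1) In every stratum, $|G(x_1,x_2)|\le h$ for all $x_1$ in group 1 and $x_2$ in group 2.
   - (C2) In every stratum and for every $x$ in group 1, the average of $T(x,x_2)T(x_2,x_3)T(x_3,x)$ over groups 2 and 3 is at most $\ell h^2(1+h/N)$.
   - (C3) $\sum_{|w|=k}\widehat\tau_w\le\ell$.

6. **Output.** If all checks pass, return $\widehat L=\widehat S+V_k^\varepsilon(\widehat\tau)-\varepsilon$. Otherwise return $0$.

**Theorem 3.4 (Validity and power).** Let $2\beta+\zeta>1$ and $3\le k<(2+\zeta)/(1-\beta)$. Algorithm 1 is honest at level $0$. Along every admissible sequence, $\mathbb P(\widehat L\ge\mathsf C_k-\eta)\to1$ for all $\eta>0$.

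For an arbitrary population, $\widehat\tau$ need not be close to the true covariance moments. The proof shows that, when the checks pass, it is close to the moments of *some* pair whose cost is at most the residual transport cost plus $o(\varepsilon)$. The difficulty is that truncating $G$ destroys positive semidefiniteness. Checks (C1) and (C2) control the resulting negative spectrum through Lemma A.1.

### 3.4 Longer Moments Cannot Be Used

**Theorem 3.5 (Converse).** Let $k\ge1$ and $k+1>(2+\zeta)/(1-\beta)$. Then the conclusion of Theorem 3.2(b) holds with this $k$.

Both populations compared in the proof have Gaussian residuals. So above the threshold, knowing that the residuals are Gaussian would not increase the guaranteed value.

### 3.5 Application to Causal Partial Identification

Suppose treatment is randomized within equally weighted strata, so that $\mu_{a|z}$ is the law of $Y(a)$ in stratum $z$. Then $\Psi$ is the sharp lower endpoint for $\mathbb E|Y(1)-Y(0)|^2$. The law of the data does not depend on the coupling of the potential outcomes. Hence the honest certificates are exactly the lower confidence bounds for this estimand that are asymptotically valid uniformly over all joint laws. Theorem 3.2 says how large such a bound can be.

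The theorem also shows that strata should be certified jointly. Certifying each stratum separately corresponds to $\zeta=0$. Pooling cycle counts raises the order from $2/(1-\beta)$ to $(2+\zeta)/(1-\beta)$, although the strata share no eigenvectors.

## 4 Examples

Both examples have $r=0$ and Gaussian residuals.

### 4.1 An All-or-Nothing Transition

Let $\Sigma_0$ be a projection of rank $\lfloor d/2\rfloor$, and let $\Sigma_1=I-\Sigma_0$. Then $\Psi=1$, while $V_1=0$. Every pair satisfies $p^{-1}\|A_0^{1/2}A_1^{1/2}\|_1\le\tau_{01}(A)^{1/2}$. Since $\tau_{01}=0$, we get $V_k=1$ for all $k\ge2$. With unknown orientation, nothing can be guaranteed below $2\beta+\zeta=1$, and everything can be certified above it.

### 4.2 Infinitely Many Steps

Let the control outcome be $(g_i)_{i\le d}/\sqrt d$, with independent standard Gaussians $g_i$. Let the treated outcome have the law of the cyclic moving average $((g_i+g_{i+1})/2)_{i\le d}/\sqrt d$. The spectrum of $\Sigma_1$ tends to the arcsine law on $[0,1]$, and $\Psi\to3/2-4/\pi$. Appendix A.2 shows that

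$$V_k=\frac32-\frac1{j\sin(\pi/(4j))},\qquad j=\lceil k/2\rceil.\tag{3}$$

With one stratum, the certifiable shares of $\Psi$ are as follows.

| $\beta$ | $(0,\frac12)$ | $(\frac12,\frac35)$ | $(\frac35,\frac57)$ | $(\frac57,\frac79)$ | $\beta\uparrow1$ |
|---|---|---|---|---|---|
| share | 37.8% | 85.3% | 93.5% | 96.4% | 100% |

Slicing gives 37.8% even at the population level. With $d^2$ strata, $d^{1/4}$ units per arm in each stratum already give 93.5%.

## 5 Conclusion

The transport energy that can be certified without assumptions is a step function of the exponents $(\beta,\zeta)$. Slicing attains the first step, and checked cycle counts attain the others.

The results are asymptotic and concern balanced designs. They leave the critical exponents open. The least favorable sequences in Theorem 3.5 may have a vanishing fraction of slowly growing eigenvalues, which Assumption 3.1 allows. We do not give an efficient method for evaluating $V_k^\varepsilon$ in general, but replacing it by any computable lower bound preserves honesty.

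## Appendix A: Proofs

We write $f\lesssim g$ if $f\le C\ell^Cg$, and $f\ll g$ if $f\le Cd^{-c}g$ with $c>0$. In proofs of honesty, constants do not depend on the population. The symbol $\mathrm{plog}$ stands for a factor bounded by a fixed power of $\log d$. An event holds *with overwhelming probability* (w.o.p.) if its failure probability is smaller than every power of $1/d$. The positive and negative parts of a self-adjoint operator are $T_+,T_-\succeq0$.

We use two standard facts.

**(F1)** For a law in a ball of radius $R$ of fixed dimension, the empirical law of $n$ points has expected squared Wasserstein error at most $CR^2n^{-c}$ (Fournier and Guillin, 2015). So the clipped low-dimensional plug-in estimates below have mean absolute error $\ll1$.

**(F2)** Along an admissible sequence, $|\langle u,\xi\rangle|\le(\log d)^2/\sqrt d$ w.o.p. for each fixed unit vector $u$. A net argument gives $|\xi|^2\le C\log d$ w.o.p. Hoeffding's inequality in the Hilbert–Schmidt norm and the Davis–Kahan theorem then give $\|P_{\widehat U}-P_{U_z}\|\ll1$ in all strata w.o.p.

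### A.1 Auxiliary Lemmas

**Lemma A.1 (Negative spectrum).** Let $T$ be a self-adjoint Hilbert–Schmidt operator. Let $D\succeq0$ be bounded, with $T+D\succeq0$. Then

$$\operatorname{tr}T_-^3\le\operatorname{tr}(DT^2),\qquad \operatorname{tr}T_-^4\le2\operatorname{tr}(DT^3)+4\operatorname{tr}(DTDT).$$

*Proof.* For the first bound, $\operatorname{tr}T_-^3=-\operatorname{tr}(T_-^2T)\le\operatorname{tr}(T_-^2D)\le\operatorname{tr}(T^2D)$.

For the second, define $J(u,v)=(T+D)^{1/2}u+D^{1/2}v$ and $\Theta(u,v)=(u,-v)$. Then $J\Theta J^*=T$ and $JJ^*=T+2D$. Put $W=\Theta J^*TJ$, so that $W\Theta J^*=\Theta J^*T^2$.

Let $E$ be spanned by finitely many orthonormal eigenvectors of $T$, with eigenvalues $-t_i<0$. For nonzero $u\in E$,

$$|(T+D)^{1/2}u|^2-|D^{1/2}u|^2=\langle u,Tu\rangle<0.$$

So $\Theta J^*$ is injective on $E$. Also, each $v\in F:=\Theta J^*E$ satisfies $|v|^2\le2|\Pi v|^2$, where $\Pi$ extracts the second component. The space $F$ is invariant under $W$, with eigenvalues $t_i^2$. Schur's inequality between eigenvalues and the Hilbert–Schmidt norm gives

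$$\sum_it_i^4\le\|W|_F\|_2^2\le2\|\Pi W\|_2^2=2\|D^{1/2}TJ\|_2^2=2\operatorname{tr}\big(DT(T+2D)T\big).$$

Now let $E$ exhaust the negative eigenspace. ∎

**Lemma A.2 (Variance of a cycle count).** Let $T$ be a symmetric kernel on a probability space, with $|T|\le h$. Let $q\ge2$, and let $E_1,\dots,E_q$ be measurable sets. Let $Z$ be the average of $f=\prod_{i=1}^q\mathbf 1_{E_i}(x_i)T(x_i,x_{i+1})$ over $q$ independent samples of size $N$, where $x_{q+1}=x_1$. Then

$$\operatorname{Var}Z\le2^q\Big[(h^2/N)^q+(h^2/N)\|T\|_q^{2q-2}\Big].$$

*Proof.* The variance is at most $\sum_{I\ne\emptyset}N^{-|I|}\,\mathbb E\big(\mathbb E[f\mid x_I]\big)^2$. Fix $I$ with $|I|=j$, and relabel its variables in cyclic order. Up to indicators, $\mathbb E[f\mid x_I]=\prod_{i=1}^jT_i(x_i,x_{i+1})$. Here $T_i$ is a product of $q_i$ copies of $T$ separated by projections, and $\sum_iq_i=q$. It suffices to show that

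$$\mathbb E\prod_{i=1}^jT_i(x_i,x_{i+1})^2\le h^{2j}\|T\|_q^{2(q-j)},\tag{4}$$

since $(h^2/N)^j\|T\|_q^{2(q-j)}$ is largest at $j=1$ or $j=q$.

Suppose first that some $q_i=1$. Bound that factor by $h^2$. The remaining factors form a path. Integrating from one end with $\int T_i(x,y)^2\,dy\le h^2\|T\|^{2q_i-2}$ gives (4).

Suppose next that all $q_i\ge2$. Then $T_i(x,y)=\langle T(x,\cdot),C_iT(y,\cdot)\rangle$ with $\|C_i\|\le\|T\|^{q_i-2}$. Entrywise multiplication by such a kernel has norm at most $h^2\|T\|^{q_i-2}$ on every Schatten class. For the trace class this follows from Cauchy–Schwarz on rank-one operators, and the other cases follow by duality and interpolation. So the entrywise square satisfies

$$\|T_i\circ T_i\|_{q/q_i}\le h^2\|T\|^{q_i-2}\|T_i\|_{q/q_i}\le h^2\|T\|_q^{2q_i-2}.$$

For $j\ge2$, the left side of (4) equals $\operatorname{tr}\prod_i(T_i\circ T_i)$, and Hölder's inequality applies. For $j=1$, combine $|T_1(x,x)|\le h^2\|T\|^{q-2}$ with $\int|T_1(x,x)|\,dx\le\|T_1\|_1\le\|T\|_q^q$. ∎

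**Lemma A.3 (Replacing one block).** Let $A,B$ be positive definite pairs of size $p$ whose moments agree up to length $k$. Let $v$ exceed the norms of all four matrices. Draw $m$ vectors from $\mathcal N(0,A_a\oplus vI_n)$ for each $a$, and let $\mathcal G_A$ be the law of their $2m\times2m$ Gram matrix. If $m/n\to0$, the Hellinger distance satisfies

$$\operatorname{Hel}^2(\mathcal G_A,\mathcal G_B)\le C(m/n)^{k+1},$$

where $C$ depends only on $A,B,v,k$.

*Proof.* Rescale so that $v=1$, and put $\Delta_a=A_a-I$. These matrices are negative definite with norm less than one. Apply a common Haar rotation to the data, which preserves the Gram matrix. Let $L_A$ be the resulting density with respect to the standard Gaussian law $P_0$. Define $\Delta_a'$ and $L_B$ from $B$ in the same way.

The Ornstein–Uhlenbeck operator $\mathcal O_t$ with correlation $\sqrt t$ replaces $\Delta_a'$ by $t\Delta_a'$. A Gaussian integral gives

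$$\langle L_A,\mathcal O_tL_B\rangle_{L^2(P_0)}=\mathbb E\prod_{a=0}^1\det\big(I-t\Delta_aQ\Delta_a'Q^\top\big)^{-m/2},\tag{5}$$

where $Q$ is a $p\times p$ corner of a Haar orthogonal matrix of size $n+p$. The same formula holds for the choices $(A,A)$ and $(B,B)$. Thus the odd Hermite components vanish, and the coefficient of $t^j$ is the inner product of the components of degree $2j$.

This coefficient is a polynomial of degree $j$ in $(\Delta_0,\Delta_1)$, invariant under simultaneous orthogonal conjugation. Every such invariant is a polynomial in traces of words of length at most $j$ (Procesi, 1976). So for $j\le k$ it is unchanged when $A$ is replaced by $B$. Hence $L_A$ and $L_B$ have the same Hermite components up to degree $2k$.

For the choice $(A,A)$, the series inside (5) is majorized coefficientwise by $(1-t\vartheta\|Q\|^2)^{-mp}$ for some $\vartheta<1$. At $t=1$, its remainder after degree $i\le k$ is at most $C(m\|Q\|^2)^{i+1}e^{Cm\|Q\|^2}$. Each entry of $Q$ is a coordinate of a uniform unit vector, so $n\|Q\|^2$ has a uniformly exponential tail. The components of $L_A$ of degree above $2i$ therefore have total squared norm at most $C(m/n)^{i+1}$. The same holds for $L_B$.

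Write $\delta=(m/n)^{k+1}$. Taking $i=k$ gives $\int(L_A-L_B)^2\,dP_0\le C\delta$. Taking $i=0$ and using hypercontractivity, the part of $L_A$ with degrees $1,\dots,2k$ has $L^{2k+2}$ norm at most $C\sqrt{m/n}$. Markov's inequality for this part and for the remainder gives $P_0(L_A<1/2)\le C\delta$. Finally, by Cauchy–Schwarz,

$$\int(\sqrt{L_A}-\sqrt{L_B})^2\,dP_0\le2\int(L_A-L_B)^2\,dP_0+\int_{L_A<1/2}|L_A-L_B|\,dP_0\le C\delta.\qquad∎$$

**Lemma A.4 (Exact matching).** For each profile $\tau$ and integers $j\ge k\ge1$, there are positive definite pairs $A,B$ of a common size such that:

- their moments agree up to length $k$;
- $|\tau_w(A)-\tau_w|\le1/j$ for $|w|\le j$;
- $b(B)\le V_k(\tau)+1/j$.

*Proof.* Let $\Phi(A)$ list the moments up to length $k$, and let $\mathcal H$ be the affine hull of the range of $\Phi$. Direct sums realize rational convex combinations of moments and of $b$.

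Choose $p$ so that the positive definite pairs of size $p$ affinely span $\mathcal H$ under $\Phi$. These pairs form a connected open set, so the ranges of the differentials of $\Phi$ span the direction space of $\mathcal H$. Finitely many points suffice for this. At their direct sum $C^0$, the map $\Phi$ is a submersion into $\mathcal H$. Hence some ball in $\mathcal H$ around $\Phi(C^0)$ consists of moments of uniformly bounded positive definite pairs.

Fix a small rational $\theta>0$, and then a much smaller $\delta>0$. Choose a positive definite pair $A'$ with moments within $\delta$ of $\tau$ up to length $j$. Choose a positive definite pair $B'$ with moments within $\delta$ of $\tau$ up to length $k$, and with $b(B')\le V_k(\tau)+\delta$. There is a pair $C^1$ in the bounded family with

$$\Phi(C^1)=\Phi(C^0)+\tfrac{1-\theta}\theta\big(\Phi(A')-\Phi(B')\big).$$

Let $A$ combine $A'$ and $C^0$ with weights $1-\theta$ and $\theta$. Let $B$ combine $B'$ and $C^1$ with the same weights. Repeat blocks to equalize the sizes. ∎

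### A.2 Proof of Proposition 2.1 and of (3)

In this subsection, Schatten norms use the normalized trace.

*Part 1.* Cauchy–Schwarz gives $\|A_0^{1/2}A_1^{1/2}\|_1\le\sqrt{\tau_0(A)\tau_1(A)}$, with equality for scalars.

*Part 2.* Suppose the moments of a sequence of pairs converge to $\tau$. The spectral law of each $A_a$ then converges, with all moments, to a law on some interval $[0,\kappa]$. Let $f$ be a polynomial within $\delta$ of $\sqrt x$ on $[0,\kappa]$. Then $\limsup\|f(A_a)-A_a^{1/2}\|_2\le\delta$. So $\|A_0^{1/2}A_1^{1/2}\|_1$ is eventually within $O(\delta)$ of $\|f(A_0)f(A_1)\|_1$.

The law of the squared singular values of $f(A_0)f(A_1)$ converges in moments to a compactly supported law determined by $\tau$. Letting $\delta\to0$ shows that $b$ converges to a limit $b(\tau)$.

Clearly $V_k\le V_{k+1}\le b(\tau)$. Near-minimizers for $V_k^{1/k}(\tau)$ have moments converging to $\tau$ as $k\to\infty$. Hence $V_k\to b(\tau)$.

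*Part 3.* Suppose $V_3=V_1$. Take pairs whose moments up to length three tend to those of $\tau$, with $b\to V_1$. Then $b(A_0/\tau_0,A_1/\tau_1)\to0$. Since $b(X,Y)=\min_O\|X^{1/2}-Y^{1/2}O\|_2^2$ over orthogonal $O$, we get $\|A_0/\tau_0-A_1/\tau_1\|_1\to0$. The $3$-norms are bounded, so the difference also tends to zero in the $2$-norm.

This last property depends only on moments of length at most two. It therefore holds for the pairs defining $\tau$ as well. The Powers–Størmer inequality $\|X^{1/2}-Y^{1/2}\|_2^2\le\|X-Y\|_1$ now gives $b(\tau)=V_1$. ∎

*Proof of (3).* The case $k=1$ is Part 1. For $k\ge2$, the constraints force $\|A_0-I\|_2\to0$. So we must maximize the mean of $\sqrt x$ over laws on $[0,\infty)$ whose first $k$ moments approach those of the arcsine law.

The $j$-point Gauss rule for that law has equal weights at $\sin^2((2i-1)\pi/(4j))$, $1\le i\le j$. It is exact up to degree $2j-1$, and its mean of $\sqrt x$ is $1/(2j\sin(\pi/(4j)))$. The Hermite interpolant of $\sqrt x$ at these nodes has degree at most $2j-1$. It majorizes $\sqrt x$ on $[0,\infty)$, because the $2j$-th derivative of $\sqrt x$ is negative. This proves optimality for $k=2j-1$.

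For $k=2j$, the Gauss rule underestimates the top moment. A distant atom of vanishing mass corrects that moment without changing the limit. ∎

### A.3 Proof of Theorem 3.3

*Part (a).* Compute $\widehat U$ as in Algorithm 1. On the second part of the sample, compute $W_2^2$ between the empirical laws of $\operatorname{clip}(P_{\widehat U}Y,|P_{\widehat U^\perp}Y|)$. Average over strata and subtract $\varepsilon$. This feature map is $1$-Lipschitz with range of dimension $r+1$, so (F1) gives honesty. Facts (F1) and (F2) give $\widehat L-\Psi_{\rm rad}\to0$.

*Part (b).* Choose an integer $n$ with $Km^2\ll n\ll d$. We treat the strata independently.

*Step 1: a finite population.* Draw $n$ points $s_i+\xi_i$ from each arm. Let $F$ be the Gram matrix of the $2n$ residuals, with its diagonal set to zero. We claim that $\delta:=\|F\|\ll1$ w.o.p.

Fix a unit vector $u\in\mathbb R^{2n}$, and put $y_j=\sum_{i\le j}u_i\xi_i$. Then

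$$M_j=|y_j|^2-\sum_{i\le j}u_i^2|\xi_i|^2=2\sum_{i\le j}u_i\langle\xi_i,y_{i-1}\rangle$$

is a martingale ending at $u^\top Fu$. Stop it when $|y_j|^2$ first exceeds $C\log d+1$, with $C$ as in (F2). The stopped martingale is subgaussian with variance proxy $O((\log d)^2/d)$. If all $|\xi_i|^2\le C\log d$, stopping forces $M_j>1$. So for $t\le1$,

$$\mathbb P\big(|u^\top Fu|>t,\ \max_i|\xi_i|^2\le C\log d\big)\le2e^{-ct^2d/(\log d)^2}.$$

A $1/4$-net of size $9^{2n}$ proves the claim.

*Step 2: making the arms cheap to couple.* Match the two arms by an optimal matching of the points $(s_i,|\xi_i|)$. Choose vectors $v_i$ with Gram matrix $F+\delta I$, so that $|v_i|^2=\delta$. Choose $n$ orthonormal vectors orthogonal to all $v_i$, one for each matched couple. Let $e_i$ be the vector of the couple containing $i$. Everything fits in $U_z^\perp$, since $3n\le d-r$. Define

$$\xi_i'=v_i+\sqrt{|\xi_i|^2-\delta}\;e_i.$$

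The square roots are real w.o.p., by the lower bound on $|\xi|$. On the exceptional event, put $\xi_i'=\xi_i$.

The Gram matrices of $(\xi_i')$ and $(\xi_i)$ agree except at matched couples. For a matched couple $(i,j)$, w.o.p.,

$$|\xi_i'-\xi_j'|\le\big||\xi_i|-|\xi_j|\big|+4\sqrt\delta.$$

Let $\mu'_{a|z}$ be uniform on the points $s_i+\xi_i'$ of arm $a$. By (F1), the target of this random population satisfies $\Psi'\le\Psi_{\rm rad}+o_P(1)$.

*Step 3: indistinguishability.* Sample from $\mu'$ by drawing uniform indices. With probability at least $1-2Km^2/n$, no stratum has a repeated index or both members of a matched couple. The original points at the drawn indices, with repeats replaced by fresh points, form a sample from $\mu$. So the two samples can be coupled to have equal signals and equal residual Gram matrices, with probability $1-o(1)$.

After independent Haar rotations of the spaces $U_z^\perp$, the two data laws are therefore $o(1)$ apart in total variation. Honesty applies to every realization of the rotated $\mu'$. Hence, for some $\eta_d\to0$, the randomly rotated $\mu$ gives

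$$\mathbb P(\widehat L>\Psi_{\rm rad}+\eta_d)\le\alpha+o(1).$$

Some fixed choice of rotations does at least as well as this average. ∎

### A.4 Proof of Theorem 3.4: Honesty

Fix an arbitrary population and condition on the first part of the sample. Let $\nu_{a|z}$ be the law of $X$ given the arm and the stratum. Clipping is $1$-Lipschitz, and $|e|\le\ell^{-1/4}$. So (1) and (F1) give, uniformly over populations,

$$\widehat S+\frac1K\sum_zW_2^2(\nu_{0|z},\nu_{1|z})\le\Psi+o_P(\varepsilon).\tag{6}$$

Let $\Omega$ be the disjoint union of the $K$ probability spaces of points $x=(a,X)$. Its measure $\pi$ has total mass $K$. Extend $G$ and $T$ by zero between strata, and view them as operators on $L^2(\pi)$. Then $G\succeq0$ has rank at most $p:=Kd$, and $|G|\le2dR^2$. Let $P_a$ denote multiplication by the indicator of arm $a$. Put

$$\Lambda=\sqrt{d/N},\qquad \Gamma=d^{3/4}/N,\qquad M=\max\{p^{1/k},\|T\|_k\}.$$

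The two hypotheses of the theorem say that

$$\Lambda^4\ll p,\qquad K\Lambda^{2k}\ll p^2.\tag{7}$$

In particular, $\Lambda\ll p^{1/k}$. If $k\ge4$, then also $\Gamma\le\Lambda^2d^{-1/k}\ll p^{1/k}$.

Steps 1, 2 and 4 each show that either a check passes with uniformly vanishing probability, or a deterministic bound holds. In the first case the output is $0$ with probability $1-o(1)$. So we may assume the bound.

*Step 1: large inner products are rare.* Call $(x,y)$ an *edge* if $|G(x,y)|>h$. Let $H_1$ be the set of points whose neighbors have mass above $\ell/N$. Suppose $\pi(H_1)>\ell/N$. Then, with probability at least $1-2e^{-\ell}$, some point of group 1 lies in $H_1$ and has a neighbor in group 2, so (C1) fails. We may thus assume $\pi(H_1)\le\ell/N$.

Let $\rho$ be the $\pi\otimes\pi$ measure of the edges with both ends outside $H_1$. The number of such edges between groups 1 and 2 has mean $N^2\rho$ and variance at most $(1+2\ell)N^2\rho$. By Chebyshev's inequality and (C1), we may assume $\rho\le\ell^2/N^2$.

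*Step 2: triangles.* For fixed $x$, put $g=T(x,\cdot)$. The average in (C2) has mean $T^3(x,x)=\langle g,Tg\rangle$ and variance at most $2h^4\|T\|^2/N+h^6/N^2$. Let

$$H_2=\Big\{x:\ T^3(x,x)>2\ell h^2\big(1+h/N+\|T\|/\sqrt N\big)\Big\}.$$

A point of $H_2$ passes (C2) with probability at most $2/\ell^2$. As in Step 1, we may assume $\pi(H_2)\le\ell/N$.

Let $G',T'$ be the kernels $G,T$, set to zero when either argument lies in $H_1\cup H_2$. Then

$$\|T-T'\|_2\lesssim\Lambda,\qquad \|G'-T'\|_2\lesssim d/N=\Lambda^2.\tag{8}$$

Removing $H_1\cup H_2$ changes $g$ by at most $h\sqrt{2\ell/N}$ in $L^2$. Hence, for all $x$,

$$(T')^3(x,x)\lesssim d\big(1+\sqrt d/N+\|T\|/\sqrt N\big).\tag{9}$$

*Step 3: the negative spectrum is small.* Let $D$ be multiplication by $D(x)=\int|G'-T'|(x,y)\,d\pi(y)$. The inequality $2|f(x)f(y)|\le f(x)^2+f(y)^2$ gives $G'-T'\preceq D$. So $T'+D\succeq G'\succeq0$. By Step 1, $\int D\,d\pi\lesssim d/N^2$.

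If $k=3$, Lemma A.1 gives $\operatorname{tr}(T'_-)^3\le h^2\int D\,d\pi\lesssim\Lambda^4\ll p$.

If $k\ge4$, use (9) and $\operatorname{tr}(DT'DT')\le h^2(\int D\,d\pi)^2$. Lemma A.1 then gives

$$\|T'_-\|_k^4\le\operatorname{tr}(T'_-)^4\lesssim\Lambda^4+\Lambda^2\Gamma^2+\Lambda\Gamma^2\|T\|+\Gamma^4\ll M^4.$$

In both cases, Weyl monotonicity and (8) give

$$\|T_-\|_k\le\|T-T'_+\|_k\ll M.\tag{10}$$

*Step 4: cycle counts concentrate.* For $2\le q=|w|\le k$, the mean of $Z_w$ is $t_w(T):=\operatorname{tr}(P_{w_1}T\cdots P_{w_q}T)$. Sum Lemma A.2 over the strata, using $2q-2\ge q$. By (7),

$$\operatorname{Var}Z_w\lesssim K\Lambda^{2q}+\Lambda^2\|T\|_q^{2q-2}\ll\big(p+\|T\|_q^q\big)^2.\tag{11}$$

The sum $\sum_{|w|=k}Z_w$ has mean $\operatorname{tr}T^k\ge\|T\|_k^k-2\|T_-\|_k^k$. If $\|T\|_k^k>4\ell p$, then (10) and (11) show that (C3) passes with probability $o(1)$. So we may assume $M^k\lesssim p$.

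Also $\|T\|_2^2\le Kh^2\lesssim p$. Therefore $\|T\|_q^q\lesssim p$ for $2\le q\le k$. By (11), $|Z_w-t_w(T)|\ll p$ with probability $1-o(1)$.

*Step 5: a feasible pair.* Let $T^\circ$ keep the $p$ largest positive eigenvalues of $T'$, or all of them if there are fewer. It is a best Hilbert–Schmidt approximation to $T'$ among positive semidefinite operators of rank at most $p$. Since $G'$ is such an operator, (8) gives

$$\|T'-T^\circ\|_2+\|T-T^\circ\|_2+\|G'-T^\circ\|_2\lesssim\Lambda^2\ll\sqrt p.\tag{12}$$

The discarded positive eigenvalues are at most $\|T'\|_2/\sqrt p\lesssim1$. So their $k$-th powers sum to $\lesssim\Lambda^4$. Together with (10), this gives $\|T-T^\circ\|_k^k\ll p$. The same bound follows for every exponent between $2$ and $k$. By Hölder's inequality, $|t_w(T)-t_w(T^\circ)|\ll p$ for $2\le|w|\le k$.

Write $T^\circ=JJ^*$ with $J:\mathbb R^p\to L^2(\pi)$, and put $A_a=J^*P_aJ$. Cyclicity of the trace and polar decomposition give

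$$p\,\tau_w(A)=t_w(T^\circ),\qquad p\,b(A)=\operatorname{tr}T^\circ-2\|P_0T^\circ P_1\|_1.$$

The same formulas hold with $G'$ in place of $T^\circ$ and with the pair $\Sigma'_a=\bigoplus_zd\int XX^\top\,d\nu'_{a|z}$ in place of $A$. Here $\nu'_{a|z}$ is obtained from $\nu_{a|z}$ by moving the points of $H_1\cup H_2$ to the origin. The moved mass is $\lesssim1/N$.

By (12) and the rank bounds, $\|G'-T^\circ\|_1\le\sqrt{2p}\,\|G'-T^\circ\|_2\ll p$. Hence $|b(A)-b(\Sigma')|\ll1$ and $|\tau_a(A)-\tau_a(\Sigma')|\ll1$. Chebyshev's inequality gives $|\widehat\tau_a-\tau_a(\Sigma')|\ll1$ with probability $1-o(1)$.

Thus $A$ is feasible for $V_k^\varepsilon(\widehat\tau)$ with probability $1-o(1)$. On that event, (2) gives

$$V_k^\varepsilon(\widehat\tau)\le b(A)\le\frac1K\sum_zW_2^2(\nu_{0|z},\nu_{1|z})+o(\varepsilon).$$

Combining this with (6) proves honesty. ∎

### A.5 Proof of Theorem 3.4: Power

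Take an admissible sequence, and condition on subspaces $\widehat U$ satisfying (F2). Then $\widehat S\to W_2^2(\lambda_0,\lambda_1)$ in probability.

*Step 1: the signal is removed.* Consider one point built from $Y=s+\xi$ and $Y_i=s_i+\xi_i$. The following hold w.o.p.

- The matrix $\ell^{-1}\sum_is_is_i^\top$ is bounded below by a positive constant on $U_z$.
- The projections of the residuals onto $\widehat U$ have norm at most $\mathrm{plog}/\sqrt d$.
- Inner products between distinct residuals are at most $\mathrm{plog}/\sqrt d$ in absolute value.

It follows that $|\gamma|^2\le C/\ell$ and $|\sum_i\gamma_i\xi_i|^2\le\mathrm{plog}/\ell$. Together with $\|P_{\widehat U}-P_{U_z}\|\ll1$, this gives $|e|\le\ell^{-1/4}$. Clipping is inactive, so

$$X=s^\circ+\xi^\circ,\qquad s^\circ=s-\sum_i\gamma_is_i,\qquad \xi^\circ=\xi-\sum_i\gamma_i\xi_i.$$

Since $P_{\widehat U}X=0$ and $\sum_i|\gamma_i|\le C$, we have $|s^\circ|\le2|P_{\widehat U}\xi^\circ|\le\mathrm{plog}/\sqrt d$. Thus, for each fixed unit vector $u$, w.o.p.,

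$$|\langle u,X\rangle|\le\mathrm{plog}/\sqrt d,\qquad |X-\xi|\le\mathrm{plog}/\sqrt\ell.\tag{13}$$

These bounds are uniform in $u$, $a$ and $z$.

So $d\,\mathbb EXX^\top$ and $\Sigma_{a|z}$ have operator norm at most $\mathrm{plog}$. They differ by at most $d\,\mathrm{plog}/\sqrt\ell$ in trace norm. Therefore $t_w(G)/p\to\tau_w$ for every word $w$.

*Step 2: the moments converge.* By (13), the measure of the edges is smaller than every power of $1/d$. The same is then true of $\|G-T\|_2$. Hence (C1) passes w.o.p., $\|T\|\le\mathrm{plog}$, and $\|T\|_q^q=O(p)$ for $2\le q\le k$. By (11), and by Chebyshev's inequality when $|w|=1$, we get $\widehat\tau_w\to\tau_w$ in probability. In particular, (C3) passes with probability tending to one.

*Step 3: the triangle check passes.* Fix $x$, and apply the Hoeffding decomposition to the average in (C2).

- The mean is at most $h^2\|T\|\le\mathrm{plog}\cdot h^2$.
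- Each linear term averages $N$ independent centered variables, bounded by $2h^3$ and with variance at most $h^4\|T\|^2$. By Bernstein's inequality, it is at most $\mathrm{plog}\cdot(h^2+h^3/N)$ w.o.p.
- The degenerate term has a kernel bounded by $4h^3$. Symmetrization and Khintchine's inequality in each sample bound its $L^q$ norm by $Cqh^3/N$. Taking $q=(\log d)^2$ shows that it is at most $\mathrm{plog}\cdot h^3/N$ w.o.p.

A union bound over the $KN$ choices of $x$ shows that (C2) passes w.o.p.

Finally, for each $\delta>0$ we have $V_k^\varepsilon(\widehat\tau)\ge V_k^\delta(\tau)$ with probability tending to one. Let $\delta\downarrow0$. ∎

### A.6 Proof of Theorem 3.5

Fix $j\ge k$. Take $A,B$ of size $p$ from Lemma A.4, and $v$ as in Lemma A.3. Write $d-r=qp+n$ with $n=d/\log d+O(1)$.

Consider two populations with signal laws $\lambda_a$ and independent centered Gaussian residuals. In every stratum, their residual covariances are

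$$d^{-1}\big(A_a^{\oplus q}\oplus vI_n\big)\qquad\text{and}\qquad d^{-1}\big(B_a^{\oplus q}\oplus vI_n\big),$$

respectively. Rotate the residual space of each stratum by an independent Haar matrix. By the equality cases of (1) and (2), the second population has target at most $\mathsf C_k+1/j$.

Given its Gram matrix, the rotated residual sample of a stratum has the same law under both populations. This Gram matrix is a sum of independent contributions from the diagonal blocks. Replace the copies of $A$ by copies of $B$, one at a time. At each replacement, apply Lemma A.3 to that block together with the isotropic block. Adding the other independent contributions cannot increase the Hellinger distance.

By the triangle inequality, the distance for one stratum is at most $C_j\,d\,(m/n)^{(k+1)/2}$. Squared Hellinger distance is subadditive over independent strata. So the full data laws satisfy

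$$\operatorname{Hel}^2\le C_j^2\,Kd^2(m/n)^{k+1}\to0,$$

because $(k+1)(1-\beta)>2+\zeta$.

Now let $j=j(d)\to\infty$ slowly enough that three things hold: this bound still vanishes, $v\le\log d$, and the moments of the first population converge to $\tau$. Every rotation of the first population is then admissible. Honesty for the second population gives

$$\mathbb P\big(\widehat L>\mathsf C_k+1/j(d)\big)\le\alpha+o(1)$$

under the randomly rotated first population. Fix rotations that do at least as well as the average. ∎

### A.7 Proof of Theorem 3.2

Suppose $2\beta+\zeta>1$. Then $(2+\zeta)/(1-\beta)>3$, so $k\ge3$. Theorems 3.4 and 3.5 give parts (a) and (b).

Suppose $2\beta+\zeta<1$. Apply (1) to the signal and the radius. Then apply the reverse triangle inequality in $L^2$ to the radii, across all strata. This gives $\Psi_{\rm rad}\ge\mathsf C_1-o(1)$, so Theorem 3.3(a) proves part (a).

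For part (b), take Gaussian residuals with the same covariance pair in every stratum. Build this pair from direct sums of the pairs defining $\tau$, padded with zeros. Gaussian concentration gives $|\xi|\to\sqrt{\tau_a}>0$ in $L^2$, and $|\xi|\ge\sqrt{\tau_a}/2$ w.o.p. Hence $\Psi_{\rm rad}\to\mathsf C_1$, and Theorem 3.3(b) applies. ∎
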